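\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\da}{{\downarrow}}
\newcommand{\op}[1]{\mathit{#1}}
\newcommand{\enc}{\op{enc}}
\newcommand{\dec}{\op{dec}}
\newcommand{\val}{\op{val}}
\newcommand{\rec}{\op{rec}}
\newcommand{\Acc}{\op{Acc}}
\newcommand{\Spub}{\Sigma_{\op{pub}}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Rdup}{R_{\op{dup}}}
\newcommand{\Rmov}{R_{\op{mov}}}

\title[Knowledge Problems Beyond Subterm Convergent]{Knowledge Problems Beyond Subterm Convergent:\\ Linear Shallow Right-Hand Sides and Accessible Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
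\keywords{Term Rewriting, Security Protocols, Deduction, Static Equivalence}

\begin{document}

\begin{abstract}
We prove that deduction and static equivalence are decidable for every convergent term rewrite system in which each right-hand side is a subterm of its left-hand side or is linear and shallow. No projecting rules, graph embedding or local stability are assumed. For each fixed system of this kind, deduction is decidable in polynomial time and static equivalence in exponential time. Decidability extends to a larger, effectively recognizable class, the accessible convergent systems. Bunch, Dwyer Satterfield, Erbatur, Marshall and Ringeissen stated that all contracting convergent systems are locally stable and have decidable knowledge problems. We show that both statements are false under their definition. They become true when the projecting rules can be applied with data available to the attacker, and such systems are accessible. Our counterexamples also locate a sharp boundary. Both problems are undecidable for a fixed contracting convergent system whose right-hand sides are shallow and use a variable at most twice, and for a fixed one whose right-hand sides are linear and of depth at most two.
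\end{abstract}

\maketitle

\section{Introduction}

In the symbolic analysis of security protocols, the knowledge of an attacker is described by two problems. Deduction asks whether a message can be computed from the observed messages. Static equivalence asks whether two lists of messages satisfy the same tests. Both are undecidable for convergent term rewrite systems (TRSs) in general. Abadi and Cortier~\cite{AC06} showed that they are decidable for subterm convergent systems, and more generally for locally stable ones.

Many useful theories are not subterm convergent, and their decidability has usually been established one theory at a time. Local stability quantifies over all frames and has to be proved for each theory. The layered property of Baudet, Cortier and Delaune~\cite{BCD13} prevents their procedure YAPA from failing, but does not by itself give termination. The procedure of Ciob\^ac\u{a}, Delaune and Kremer~\cite{CDK12} also handles malleable encryption and trap-door commitment, which are not locally stable, through termination proofs for these particular theories.

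Bunch, Dwyer Satterfield, Erbatur, Marshall and Ringeissen~\cite{BDEMR26} asked for a syntactic class that explains such examples, and proposed the \emph{contracting} systems. Their main result states that every contracting convergent TRS is locally stable, and hence has decidable knowledge problems \cite[Theorem~5.18 and Corollary~5.19]{BDEMR26}. The definition requires \emph{projecting rules}, which give access to the subterms that other rules move. The class excludes malleable encryption and trap-door commitment. The authors ask how far it can be enlarged before the problems become undecidable.

We show that the boundary lies elsewhere. Projecting rules in the sense of~\cite{BDEMR26} are not sufficient for decidability, and when the right-hand sides are linear and shallow they are not needed. Our results are as follows.
\begin{itemize}
\item Both problems are decidable for every convergent TRS in which each right-hand side is a subterm of the left-hand side, or is linear with all its variables at depth at most one. The left-hand sides are arbitrary. For a fixed such TRS, deduction takes polynomial time and static equivalence exponential time. When the TRS is part of the input, deduction is EXPTIME-complete (Corollary~\ref{cor:main}).
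\item Both problems are decidable for the larger class of \emph{accessible} convergent systems (Theorem~\ref{thm:main}). It contains the theories of blind signatures, prefix, addition, malleable encryption and trap-door commitment, their union, and the theory of homomorphic encryption.
\item The main result of~\cite{BDEMR26} does not hold as stated. A contracting convergent TRS with two rules is not locally stable (Proposition~\ref{prop:notstable}), and there are fixed contracting convergent TRSs for which both problems are undecidable (Theorem~\ref{thm:undec}). Hence no decidable class can contain all the contracting convergent systems. Those with \emph{usable projections}, a condition tacitly used in the proof in~\cite{BDEMR26}, are accessible and locally stable (Lemma~\ref{lem:usable} and Proposition~\ref{prop:stable}).
\item The first result is optimal among bounds on the depth and on the number of occurrences of variables in right-hand sides. Raising either bound from one to two gives undecidability (Corollary~\ref{cor:dichotomy}).
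\end{itemize}

Some of our tools come from earlier work. Saturation under small contexts is due to~\cite{AC06}. Deduction facts containing variables appear in~\cite{CDK12}, and finite sets of universally quantified tests in~\cite{BCD13,CDK12}. When all right-hand sides are linear and shallow, the bare decidability of \emph{deduction} already follows from results on tree automata~\cite{Sal88,NT02,TKS00}. To our knowledge, decidability of static equivalence is new even in that case. Our reductions adapt the encoding of the Post correspondence problem used in~\cite{BDEMR26} for homeomorphic-embedded systems. Damanik and Tiu~\cite{DT26} prove undecidability of deduction for another class of embedded systems, the simultaneous variable-lifting ones.

\subsection*{Paper Outline}
Section~\ref{sec:prelim} fixes notation and recalls the contracting systems. Section~\ref{sec:acc} defines the accessible systems. Section~\ref{sec:undec} contains the negative results, and Section~\ref{sec:dec} the decision procedures. Section~\ref{sec:rel} relates them to local stability, the cap problem and tree automata. Section~\ref{sec:concl} lists open questions.

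\section{Preliminaries}\label{sec:prelim}

Our notation for rewriting follows~\cite{BN98}. Terms are built from a finite signature $\Sigma$, from variables, and from an infinite set of \emph{names}, which are constants outside $\Sigma$. A subset $\Spub\subseteq\Sigma$ of symbols is \emph{public}. The setting of~\cite{BDEMR26} is the case $\Spub=\Sigma$.

We write $st(t)$ for the set of subterms of $t$, $|t|$ for its size, and $|t|_x$ for the number of occurrences of $x$ in $t$. The root has depth $0$. A term is \emph{shallow} if its variables occur at depth at most $1$, and \emph{linear} if none occurs twice. A \emph{context} is a term built from public symbols and pairwise distinct holes, each of size $1$. A single hole is a context.

\subsection*{Rewrite Relations}
A TRS $R$ is a finite set of rules $l\to r$ over $\Sigma$, without names, where $l$ is not a variable and contains all variables of $r$. If $R$ is convergent, $t\da$ is the normal form of $t$, and $s=_Rt$ holds iff $s\da=t\da$. A step at the root is written $\to^\epsilon_R$. We let $c$ be the maximum of $|l|$ and $|r|$ over all rules and of $1+\op{arity}(f)$ over all $f\in\Sigma$.

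We write $s\succeq t$ if $|s|\ge|t|$ and $|s|_x\ge|t|_x$ for all variables $x$. In that case $|s\theta|\ge|t\theta|$ for every substitution $\theta$. A TRS is \emph{non-increasing} if $l\succeq r$ for all its rules.

\begin{defi}[Classes by Right-Hand Sides]
For $d,m\in\{1,2,\dots,\infty\}$, let $\CC(d,m)$ be the class of convergent TRSs such that, for each rule $l\to r$, either $r\in st(l)$, or every variable occurs in $r$ at most $m$ times and only at depth at most $d$.
\end{defi}

Thus in $\CC(1,1)$ each right-hand side is a subterm of the left-hand side or is linear and shallow. Ground right-hand sides are allowed.

\subsection*{Notions of Knowledge}
A \emph{frame} $\phi=\nu\tilde n.\sigma$ consists of a finite set $\tilde n$ of restricted names and a substitution $\sigma$ with finite domain and ground range. The other names are \emph{public}. A \emph{recipe} is a term built from $\Spub$, public names and variables. Variables outside $Dom(\sigma)$ are called \emph{parameters}. They behave exactly like fresh public names.

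A ground term $t$ is \emph{deducible} from $\phi$ if $\zeta\sigma=_Rt$ for some recipe $\zeta$. A \emph{test} is an equation $\zeta_1=\zeta_2$ between recipes. It \emph{holds} in $\phi$ if $\zeta_1\sigma=_R\zeta_2\sigma$. Frames $\nu\tilde n.\sigma$ and $\nu\tilde n.\tau$ with the same domain are \emph{statically equivalent} if the same tests hold in both. We may assume that the terms of a frame are in normal form.

\begin{defi}[Local Stability~\cite{AC06,BDEMR26}]\label{def:stable}
Let $\Spub=\Sigma$. In this definition, contexts may also contain public names. A convergent TRS is \emph{locally stable} if every frame $\phi$ has a finite set $sat(\phi)$ of deducible ground terms such that:
\begin{enumerate}
\item it contains the terms of $\phi$ and the public names occurring in them;
\item it contains each $f(t_1,\dots,t_n)\in st(sat(\phi))$ whose arguments it contains;
\item if $C[t_1,\dots,t_n]\to_R^\epsilon t$ with $|C|\le c$ and all $t_i\in sat(\phi)$, then $t\to_R^*C'[t_1',\dots,t_k']$ with $|C'|\le c^2$ and all $t_i'\in sat(\phi)$.
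\end{enumerate}
\end{defi}

For the graph-embedded systems recalled next, taken over the symbols of their rules, $c$ is the constant $c_R$ of~\cite{BDEMR26}.

\subsection*{Contracting Systems}
We recall Definitions 3.4 and 5.1--5.5 of~\cite{BDEMR26}, where all symbols are public. They use four schemata, which ignore arities:
\[
\begin{array}{ll}
(1)\ \ f(x_1,\dots,x_n)\to x_i, & (2)\ \ f(\bar x,y,\bar x')\to f(\bar x,\bar x'),\\
(3)\ \ f(\bar x,g(\bar z),\bar x')\to g(\bar x,\bar z,\bar x'),\qquad & (4)\ \ f(\bar x,g(\bar z),\bar x')\to f(\bar x,\bar z,\bar x').
\end{array}
\]
A \emph{permutation} of a term permutes the arguments of the root and then the leaves. A TRS is \emph{graph-embedded} if each right-hand side is a constant, or is obtained from the left-hand side by steps (1)--(4) followed by a permutation.

Let $x$ occur once in $t$. A \emph{projecting rule over $t$ leading to $x$} is a variant $t'\to x$ of a rule of $R$ such that $t\in st(t')$ and $x$ occurs once in $t'$. The rule $\dec(\enc(x,y),y)\to x$ is explicitly admitted as a projecting rule~\cite[Remark~5.2]{BDEMR26}.

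Consider a non-empty derivation from a linear term to a well-formed term, by steps (1), (2) and (4) whose variables are instantiated by variables. It is \emph{projection-closed} if, whenever a step (1) or (4) removes the symbol $g$ of a subterm $g(\bar z)$, there is a projecting rule over $g(\bar z)$ leading to each $z_i$ that occurs in the final term.

A graph-embedded TRS is \emph{contracting} if, for each rule $l\to r$, the term $r$ is a strict subterm of $l$ or a constant, or one of the following holds.
\begin{itemize}
\item[(I)] The term $r$ has depth $1$. There are a position $p$, a projection-closed derivation from a term $t_1$ to a term $t_2$, and a substitution $\mu$ of variables for variables, such that $l|_p=t_1\mu$ and $r=t_2\mu$.
\item[(II)] The term $r$ is a permutation of $l$ and both have depth $2$. Whenever a variable $x$ occurs in a strict subterm $l'\ne x$ of $l$ and in a strict subterm $r'\ne l'$ of $r$, there is a projecting rule over $l'$ leading to $x$. In this case we put $p=\epsilon$.
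\end{itemize}
It is \emph{strictly contracting} if moreover each right-hand side has smaller depth than its left-hand side. In (I) the substitution $\mu$ may identify variables~\cite[Remark~5.6]{BDEMR26}.

\section{Accessible Systems}\label{sec:acc}

When a rule $l\to r$ is applied, some subterms of $l$ are matched by terms from a finite stock determined by the frame. We call these subterms frozen. The others will turn out to be matched by terms that the attacker knows. We also single out a set $\Omega$ of symbols, below which the attacker may be able to place chosen data next to a secret.

Fix a convergent TRS $R$, a set $\Omega\subseteq\Sigma$ and a rule $l\to r$ of $R$. A \emph{frozen set} is a subterm-closed, possibly empty, set $F\subseteq st(l)\setminus\{l\}$.

\begin{defi}[Local Term]\label{def:local}
A term $u\in st(l)\cup st(r)$ is \emph{local} for $F$ if one of the following holds:
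\begin{itemize}
\item[(L1)] $u\in st(l)$;
\item[(L2)] $u$ is ground;
\item[(L3)] $u=f(u_1,\dots,u_n)$ with $f\in\Omega$, and the arguments that are neither ground nor in $F$ form a list of pairwise distinct variables;
\item[(L4)] $R$ is non-increasing and $v\succeq u$ for some $v\in F$.
\end{itemize}
\end{defi}

\begin{defi}[Accessible TRS]\label{def:acc}
Let $\Acc(F)$ be the least set of terms such that:
\begin{itemize}
\item[(A1)] $st(l)\setminus F\subseteq\Acc(F)$;
\item[(A2)] if $f(u_1,\dots,u_n)\in st(l)\setminus F$ and $f\notin\Omega$, then $u_1,\dots,u_n\in\Acc(F)$;
\item[(A3)] if $u$ is local for $F$, and $u=_RC[u_1,\dots,u_m]$ for a context $C$ with $|C|\le c$ and terms $u_i\in\Acc(F)$, then $u\in\Acc(F)$.
\end{itemize}
The TRS $R$ is \emph{$\Omega$-accessible} if, for every rule $l\to r$ and every frozen set $F$, the term $r$ is a context instantiated with terms of $\Acc(F)$. It is \emph{accessible} if it is $\Omega$-accessible for some $\Omega$.
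\end{defi}

\begin{rem}\label{rem:local}
All terms of $\Acc(F)$ are local. Since $l\in\Acc(F)$ and $r=_Rl$, the requirement on $r$ is met whenever $r$ itself is local. The definition involves finitely many sets $\Omega$ and $F$, contexts and equalities modulo $R$. So one can decide whether a given convergent TRS is accessible, and find $\Omega$.
\end{rem}

In the following examples all symbols are public.

\begin{exa}\label{exa:five}
The theories of blind signatures, prefix, malleable encryption, trap-door commitment and addition, as presented in~\cite{BDEMR26}, consist of subterm rules together with:
\begin{align*}
\op{unblind}(\op{sign}(\op{blind}(x,y),z),y)&\to\op{sign}(x,z)\\
\op{prefix}(\enc(\langle x,y\rangle,z))&\to\enc(x,z)\\
\op{mal}(\enc(x,y),z)&\to\enc(z,y)\\
\op{td}(x_2,f(x_1,y,z,x_2),z)&\to\op{td}(x_1,y,z)\\
f(x_2,f(x_1,y,z,x_2),z,x_3)&\to f(x_1,y,z,x_3)\\
\op{plus}(x,s(y))&\to\op{plus}(s(x),y).
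\end{align*}
The first four theories belong to $\CC(1,1)$. All five, and their union, are accessible with $\Omega=\{\op{sign},\enc,\op{td},f\}$. The first five right-hand sides are local by (L3). For the last rule, (A2) gives $x$ and $s(y)$, and (A3) gives $y$ by the rule $\op{pred}(s(y))\to y$.
\end{exa}

\begin{exa}
Homomorphic encryption~\cite{BCD13} adds to decryption and the two pair projections the rule $\enc(\langle x,y\rangle,z)\to\langle\enc(x,z),\enc(y,z)\rangle$ and the analogous rule for $\dec$. It is not graph-embedded. It is $\emptyset$-accessible, since (A2) gives $\langle x,y\rangle$ and $z$, and (A3) then gives $x$ and $y$.
\end{exa}

\begin{exa}
The rule $\op{mal}(\op{aenc}(x,\op{pk}(y)),z)\to\op{aenc}(z,\op{pk}(y))$ meets the requirement for $\Omega=\{\op{aenc}\}$. If $\op{pk}(y)\in F$, its right-hand side is local by (L3). Otherwise $\op{pk}(y)$ and $z$ belong to $\Acc(F)$ by (A1) and (A2).
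\end{exa}

\subsection{Two Subclasses of Accessible Systems}

\begin{lem}\label{lem:c11}
Every TRS in $\CC(1,1)$ is $\Sigma$-accessible, for any choice of $\Spub$.
\end{lem}
\begin{proof}
Each right-hand side is local for every $F$, by (L1) or (L3).
\end{proof}

The next definition asks that the projecting rules can actually be applied. All the data they need must be present along the path from the root of $l$ to the position $p$.

\begin{defi}[Usable Projections]\label{def:usable}
Let $R$ be contracting, and let $l\to r$ be a rule of type (I) or (II) with position $p$. The \emph{extractable} terms form the least subset of $st(l)$ that contains:
\begin{itemize}
\item the direct subterms of $l|_q$, for every prefix $q$ of $p$, including $p$;
\item each $u\in st(l)$ such that $C[u_1,\dots,u_m]\to_R^\epsilon u$ for a context $C$ with $|C|\le c$ and extractable terms $u_i$.
\end{itemize}
We say that $R$ has \emph{usable projections} if the right-hand side of each non-subterm rule is a context instantiated with extractable terms.
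\end{defi}

Blind signatures, prefix and addition have usable projections. For blind signatures $p=1$, the terms $y$, $z$ and $\op{blind}(x,y)$ are extractable by the first clause, and $x$ is extractable by the rule $\op{unblind}(\op{blind}(x,y),y)\to x$.

\begin{lem}\label{lem:usable}
Every contracting convergent TRS with usable projections is $\emptyset$-accessible.
\end{lem}
\begin{proof}
Steps (1), (2) and (4) only delete nodes, and permutations only move them. So $l|_p\succeq r$ for the rules of types (I) and (II), and $R$ is non-increasing. The right-hand sides of the remaining rules are local by (L1) or (L2).

Consider a rule of type (I) or (II) and a frozen set $F$. If $l|_p\in F$, then $r$ is local by (L4). Otherwise, since $F$ is subterm-closed, $l|_q\notin F$ for all prefixes $q$ of $p$. By (A2) and (A3), every extractable term is then in $\Acc(F)$.
\end{proof}

\section{Undecidable Knowledge Problems}\label{sec:undec}

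In this section all symbols are public. We use the frame
\[\phi_0=\nu\{s,k\}.\{w\mapsto\enc(s,k)\}.\]
Each of our three systems contains the rule $\dec(\enc(x,y),y)\to x$. It qualifies as a projecting rule, but it cannot open $\enc(s,k)$, because $k$ is unknown.

To bound what can be deduced, we define for each system a set of \emph{safe} terms. It is the least set that contains $\enc(s,k)$, all variables, and all names other than $s$ and $k$, that is closed under the symbols of $\Sigma$, and that is closed under one \emph{release clause}. The release clause depends on the system. It produces terms with root $f$ in which one argument is $s$ and the others are safe. The following facts are immediate.
\begin{itemize}
\item The names $s$ and $k$ are not safe. Every other subterm of a safe term is safe.
\item If $\enc(t,t')$ is safe, then $t$ is safe or $(t,t')=(s,k)$.
\end{itemize}
In particular, the decryption rule applied at the root of a safe term gives a safe term, since the key it uses differs from $k$. The same holds for a rule $\bar a(a(x))\to x$ with $a$ unary.

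In all three systems, the strict subterms of right-hand sides contain only variables and constructors. Hence a term whose direct subterms are irreducible is normalized by root steps alone. By induction on recipes we obtain:
\begin{equation}\label{eq:safe}
\parbox{0.85\textwidth}{if root steps preserve safety and all terms of a frame $\nu\tilde n.\sigma$ with $s,k\in\tilde n$ are safe and irreducible, then $(\zeta\sigma)\da$ is safe for every recipe $\zeta$.}
\end{equation}

\begin{prop}\label{prop:notstable}
The TRS $\{\dec(\enc(x,y),y)\to x,\ f(\enc(x,y),z)\to f(x,z)\}$ is strictly contracting and convergent, and it is not locally stable.
\end{prop}
\begin{proof}
The rules decrease size and have no critical pairs. The second has type (I) with $p=\epsilon$. Its derivation is the single step $\enc(x,y)\to x$, for which the first rule is a projecting rule.

Take as release clause that $f(s,t)$ is safe whenever $t$ is. Root steps preserve safety, so $s$ is not deducible from $\phi_0$ by~\eqref{eq:safe}. Suppose that $sat(\phi_0)$ exists. For each public name $n$, the context $f(\diamond,n)$ has size $3\le c$, and $f(\enc(s,k),n)\to_R^\epsilon f(s,n)$. The irreducible term $f(s,n)$ must therefore be a context over $sat(\phi_0)$. As $s$ is neither public nor deducible, this context is a hole. So $sat(\phi_0)$ contains $f(s,n)$ for infinitely many $n$, a contradiction.
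\end{proof}

\begin{rem}
The gap in~\cite{BDEMR26} is in the proof of Lemma~5.17. There, the existence of a projecting rule leading to $x_i$ is taken to imply that the value of $x_i$ lies in $sat(\phi)$. This fails when the projecting rule needs a key. The system above belongs to $\CC(1,1)$, so its knowledge problems are nevertheless decidable. The next two systems show that the gap cannot be closed by a different proof of decidability.
\end{rem}

There are a finite alphabet $\Gamma$ and a fixed finite list of pairs $(\alpha_i,\beta_i)$ of non-empty words for which the following problem is undecidable: given $u,v\in\Gamma^*$, are there $j\ge0$ and $i_1,\dots,i_j$ with
\begin{equation}\label{eq:pcp}
\alpha_{i_1}\cdots\alpha_{i_j}u=\beta_{i_1}\cdots\beta_{i_j}v\ ?
\end{equation}
To see this, apply the reduction to the modified Post correspondence problem in~\cite[Section~8.5]{HU79} to a universal Turing machine, and reverse all words. Only the initial pair depends on the input of the machine, and the solution built from an accepting run uses that pair once.

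We read letters as unary symbols and words as their compositions. Call a pair of terms $(t_1,t_2)$ \emph{solvable} if $\alpha_{i_1}\cdots\alpha_{i_j}(t_1)=\beta_{i_1}\cdots\beta_{i_j}(t_2)$ for some sequence of length $j\ge0$. Every pair $(t,t)$ is solvable. If $(\alpha_i(t_1),\beta_i(t_2))$ is solvable, then so is $(t_1,t_2)$.

Let $e$ be a constant, and let $\op{box}$ and $h$ be unary symbols outside $\Gamma$. The symbol $h$ will occur in no rule. Both systems below contain the projecting rules
\[\dec(\enc(x,y),y)\to x,\qquad \bar a(a(x))\to x\quad(a\in\Gamma\cup\{\op{box}\}).\]
In addition, $\Rdup$ has the rules
\begin{align*}
\op{start}(f(x,x,\enc(z,z')))&\to f(x,x,z)\\
g_i(f(\alpha_i(x),\beta_i(y),z))&\to f(x,y,z)\qquad\text{for each }i,
\end{align*}
and $\Rmov$, in which $f$ has arity five, has the rules
\begin{align*}
\op{start}(f(\op{box}(x),y,e,e,\enc(z,z')))&\to f(x,y,e,e,z)\\
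f(a(x),a(y),x',y',z)&\to f(x,y,a(x'),a(y'),z)&&\text{for each }a\in\Gamma\\
g_i(f(e,e,\alpha_i(x),\beta_i(y),z))&\to f(e,e,x,y,z)&&\text{for each }i.
\end{align*}

\begin{lem}\label{lem:classes}
The TRS $\Rdup$ is strictly contracting and belongs to $\CC(1,2)$. The TRS $\Rmov$ is contracting and belongs to $\CC(2,1)$.
\end{lem}
\begin{proof}
Neither system has critical pairs. For $\Rmov$, note that the first argument of $f$ in the left-hand sides has root $\op{box}$, $a$ or $e$, according to the rule. The rules of $\Rdup$ decrease size. For $\Rmov$, interpret $f$ as $1+2x_1+x_2+x_3+x_4+x_5$ over the natural numbers, and every other symbol as one plus the sum of its arguments. Each rule then decreases the value. So both systems are convergent.

The rules for $\op{start}$ and $g_i$ have type (I) with $p=1$. Their derivations consist of steps (1) of the forms $\enc(z,z')\to z$ and $a(x)\to x$, and each of these has its projecting rule. For the $\op{start}$ rule of $\Rdup$, the derivation goes from $f(x_1,x_2,\enc(z,z'))$ to $f(x_1,x_2,z)$, and $\mu$ maps $x_1$ and $x_2$ to $x$. One further step (1) at the root shows that these rules are graph-embedded.

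The middle rule of $\Rmov$ has type (II). Permuting the arguments of its left-hand side gives $f(x',y',a(x),a(y),z)$, and permuting the leaves gives the right-hand side. The only non-variable strict subterms of the left-hand side are $a(x)$ and $a(y)$, and they have a projecting rule. The bounds on depths and occurrences can be read off the rules.
\end{proof}

\begin{thm}\label{thm:undec}
Deduction and static equivalence are both undecidable modulo each of the fixed contracting convergent systems $\Rdup$ and $\Rmov$.
\end{thm}
\begin{proof}
Let $u,v\in\Gamma^*$ be given.

\emph{Deduction modulo $\Rdup$.} Let $T=f(u(e),v(e),s)$. Suppose that~\eqref{eq:pcp} holds, and let $W$ be the common word. Then
\[g_{i_j}(\cdots g_{i_1}(\op{start}(f(W(e),W(e),w)))\cdots)\]
is a recipe for $T$ in $\phi_0$.

For the converse, use the release clause that $f(t_1,t_2,s)$ is safe if $t_1,t_2$ are safe and $(t_1,t_2)$ is solvable. A $\op{start}$ step on a safe term yields $f(t,t,t')$, where $t$ is safe and $t'$ is safe or equal to $s$. This term is safe. A $g_i$ step keeps the last argument, keeps the first two arguments safe, and preserves their solvability. So root steps preserve safety. If the irreducible term $T$ is deducible, it is safe by~\eqref{eq:safe}. Then $(u(e),v(e))$ is solvable, which is~\eqref{eq:pcp}.

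\emph{Deduction modulo $\Rmov$.} Let $T=f(e,e,u(e),v(e),s)$. Given a solution with common word $W$, let $W'$ be the reversal of $W$. The recipe $\op{start}(f(\op{box}(W'(e)),W'(e),e,e,w))$ evaluates to $f(e,e,W(e),W(e),s)$. Applying $g_{i_1},\dots,g_{i_j}$ gives $T$.

For the converse, let $f(t_1,t_2,t_3,t_4,s)$ be safe if all $t_i$ are safe and either $t_3=t_4$, or else $t_1=t_2=e$ and $(t_3,t_4)$ is solvable. All three kinds of step produce a term whose first four arguments are safe and whose last argument is safe or $s$. Suppose it is $s$. After a $\op{start}$ step, $t_3=t_4=e$. The middle rule requires $t_1\ne e$, so $t_3=t_4$ holds before it is applied, and hence also afterwards. A $g_i$ step has $t_1=t_2=e$ and preserves the solvability of $(t_3,t_4)$. So root steps preserve safety. As before, $T$ is deducible only if it is safe, and it is safe only if~\eqref{eq:pcp} has a solution.

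\emph{Static equivalence.} We use the reduction by a free unary symbol from~\cite{AC06}. For either system, let $k'$ be a new name, restrict $s,k,k'$, and consider
\[\sigma_1=\{w\mapsto\enc(s,k),\ w'\mapsto h(T)\},\qquad\sigma_2=\{w\mapsto\enc(s,k),\ w'\mapsto k'\}.\]
If~\eqref{eq:pcp} has a solution, let $\zeta$ be the recipe for $T$ given above. The test $h(\zeta)=w'$ holds in the first frame and fails in the second.

If there is no solution, then $T$ is not safe. By~\eqref{eq:safe}, no term $(\zeta\sigma_2)\da$ contains $h(T)$. Let $\pi$ replace $k'$ by $h(T)$. Since $T$ contains neither $h$ nor $k'$, the map $\pi$ is undone, on terms without the subterm $h(T)$, by replacing $h(T)$ with $k'$. This inverse replacement sends redexes to redexes, because $h$ occurs in no rule, and $h(T)$ itself contains no redex. So on those terms $\pi$ is injective and preserves irreducibility. From $\zeta\sigma_1=\pi(\zeta\sigma_2)\to_R^*\pi((\zeta\sigma_2)\da)$ we get $(\zeta\sigma_1)\da=\pi((\zeta\sigma_2)\da)$. Hence the same tests hold in both frames.
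\end{proof}

\begin{rem}
Each rule of $\Rmov$ meets the requirement of Definition~\ref{def:acc} for some $\Omega$. The middle rules do so when $f\notin\Omega$, and the other rules when $f\in\Omega$. It is therefore essential that one set $\Omega$ serves for all rules.
\end{rem}

\section{Decidable Knowledge Problems}\label{sec:dec}

Throughout this section, $R$ is a convergent $\Omega$-accessible TRS and $\phi=\nu\tilde n.\sigma$ is a frame in normal form. Let $N_0$ be a finite set containing a public name $n_0$ and all names of the problem instance, that is, of the frames and the target term. A public name outside $N_0$ can be replaced in recipes by a fresh parameter without affecting any equality. We therefore consider only terms whose names lie in $N_0$. Variables of rules are taken among the parameters, and $x_1,x_2,\dots$ are fixed distinct parameters.

Proposition~\ref{prop:notstable} shows that finitely many ground terms cannot describe the knowledge of the attacker. We use finitely many linear terms instead, whose variables stand for arbitrary known terms.

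\subsection{Frame Saturation}

Let $S_0$ be the closure under subterms of the set consisting of $N_0$, the terms of $\phi$, and the normal forms of the ground subterms of right-hand sides. We define a finite subterm-closed set $S\supseteq S_0$ of irreducible ground terms.
\begin{itemize}
\item If $R\in\CC(1,\infty)$, then $S$ consists of $S_0$ and all irreducible terms $f(s_1,\dots,s_n)$ with $f\in\Sigma$ and $s_i\in S_0$.
\item Otherwise, $S$ consists of all irreducible ground terms whose size is at most the largest size in $S_0$.
\end{itemize}
The first case serves only to obtain better complexity bounds.

\begin{lem}\label{lem:universe}
Suppose that $R$ is non-increasing. Let $l\to r$ be a rule, and let $u\in st(r)\setminus st(l)$ be non-ground. If $v\succeq u$ and $v\delta\in S$, then $(u\delta)\da\in S$.
\end{lem}
\begin{proof}
The term $u\delta$ is ground and $|(u\delta)\da|\le|u\delta|\le|v\delta|$. This settles the second case of the definition of $S$.

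In the first case $r$ is shallow, so $u=r$ and each argument of $u$ is ground or a variable. Since $|v|\ge|u|\ge2$, the substitution $\delta$ maps each variable of $u$ to a strict subterm of $v\delta$, hence into $S_0$. Thus $u\delta$ rewrites to a term $f(\bar s)$ with arguments in $S_0$. If such a term is reducible, it is reducible at the root. The result lies in $S_0$ or, once its ground arguments are normalized, has the same form again. By termination, the normal form lies in $S$.
\end{proof}

\begin{defi}[Patterns and Parses]
A \emph{pattern} is one of the following:
\begin{itemize}
\item an element of $S$;
\item a term $f(x_1,\dots,x_n)$ with $f\in\Spub$;
\item a term $f(v_1,\dots,v_n)$ with $f\in\Omega$ and $v_i\in S\cup\{x_i\}$ for all $i$.
\end{itemize}
Let $B$ be a set of patterns. Suppose that each $b\in B$ has a recipe $\zeta_b$ with $\zeta_b\sigma=_Rb$, all of whose parameters occur in $b$. A \emph{parse} is a term built from parameters and new symbols $[b]$, $b\in B$, where $[b]$ takes one argument for each variable of $b$. Its \emph{value} and its \emph{recipe} are defined by $\val(x)=\rec(x)=x$ and, for $P=[b]((P_i)_{i\in I})$ with $I=\{i\mid x_i\text{ occurs in }b\}$, by
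\[\val(P)=b\{x_i\mapsto\val(P_i)\}_{i\in I},\qquad\rec(P)=\zeta_b\{x_i\mapsto\rec(P_i)\}_{i\in I}.\]
The values of parses are the \emph{generated} terms.
\end{defi}

By induction, $\rec(P)\sigma=_R\val(P)$. Generated terms are closed under substitution of generated terms for parameters.

\begin{defi}[Frame Saturation]\label{def:sat}
Initially, $B$ contains the patterns $f(x_1,\dots,x_n)$ for $f\in\Spub$ and the public names of $N_0$, each being its own recipe. For each $w\in Dom(\sigma)$, we add $w\sigma$ with recipe $w$, unless it is already present. We then repeat the following step as long as possible.
\begin{quote}
Choose a parse $P$ with $|P|\le c^2$ and a pattern $b\notin B$ with $\val(P)=_Rb$. Add $b$ to $B$. Let $\zeta_b$ be $\rec(P)$ with every parameter not occurring in $b$ replaced by $n_0$.
\end{quote}
\end{defi}

Each step keeps the property $\zeta_b\sigma=_Rb$. There are finitely many patterns, and it suffices to try parses over $x_1,\dots,x_{c+c^2}$. So the saturation is effective and terminates. From now on, $B$ is its result.

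Let $\|t\|=1$ if $t$ is a parameter or lies in $S$, and let $\|f(t_1,\dots,t_n)\|=1+\sum_i\|t_i\|$ for all other terms.

\begin{lem}\label{lem:gen}
Let $t$ be generated.
\begin{enumerate}
\item[(a)] Every subterm of $t$ is generated or lies in $S$.
\item[(b)] If $t=f(t_1,\dots,t_n)\notin S$ and $f\notin\Omega$, then all $t_i$ are generated.
\item[(c)] If $t\in S$, then $t\in B$.
\item[(d)] The term $t$ has a parse of size at most $\|t\|$.
\item[(e)] If $\|t\|\le c^2$ and $t=_Rt'$, where $t'$ is a pattern up to renaming, then $t'$ is generated.
\end{enumerate}
\end{lem}
\begin{proof}
Items (a) and (b) follow from the form of the patterns, since $S$ is subterm-closed.

For (c), use induction on $t$. Let $[b]((P_i)_i)$ be a parse of $t$. The terms $t_i=\val(P_i)$ are strict subterms of $t$, so they lie in $S$ and, by induction, in $B$. Then $[b](([t_i])_i)$ is a parse of $t$ of size at most $c$. As $B$ is saturated, $t\in B$.

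For (d), parameters and generated elements of $S$ have parses of size $1$, by (c). For any other $t$, take a parse $[b]((P_i)_i)$ and apply induction to the values of the $P_i$, which are direct subterms of $t$.

For (e), rename $t$ and $t'$ together so that $t'$ is a pattern. Then apply (d) and the saturation step.
\end{proof}

\subsection{Closure Under Rewriting}

The next lemma replaces a generated redex by a more general one of bounded size. Its proof uses the linearity of the patterns. The term $l$ need not be linear.

\begin{lem}\label{lem:abstract}
Let $l\gamma$ be generated, and let $\delta$ be the restriction of $\gamma$ to the variables $x$ of $l$ with $x\gamma\in S$. Then $l\delta$ is generated, $(l\delta)\gamma=l\gamma$, and $x\gamma$ is generated for each variable $x$ of $l\delta$.
\end{lem}
\begin{proof}
The equality holds because $S$ consists of ground terms. The last claim follows from Lemma~\ref{lem:gen}(a). For the first, we show by induction on $u\in st(l)$ that if $u\gamma$ is generated, then so is $u\delta$.

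If $u\gamma\in S$, then $u\delta=u\gamma$, since $S$ is subterm-closed. If $u$ is a variable and $u\gamma\notin S$, then $u\delta=u$ is a parameter. Otherwise $u=f(u_1,\dots,u_n)$, and $u\gamma$ has a parse $[b]((P_i)_{i\in I})$ with $b=f(v_1,\dots,v_n)$. For $i\notin I$ we have $u_i\gamma=v_i\in S$, so $u_i\delta=v_i$. For $i\in I$, the term $u_i\gamma$ is generated, so $u_i\delta$ has a parse $Q_i$ by induction. Then $[b]((Q_i)_{i\in I})$ is a parse of $u\delta$.
\end{proof}

\begin{lem}\label{lem:closure}
Let $l\to r$ be a rule, and let $\delta$ map each variable of $l$ to itself or into $S$. If $l\delta$ is generated, then $r\delta\to_R^*t$ for a generated term $t$ with $\|t\|\le|r|$.
\end{lem}
\begin{proof}
Let $F=\{u\in st(l)\mid u\delta\in S\}$. This set is subterm-closed. It does not contain $l$, because $l\delta$ is reducible. So $F$ is a frozen set. For each term $u$ local for $F$, define $u^*$ according to the first clause of Definition~\ref{def:local} that applies.
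\begin{itemize}
\item[(L1)] Put $u^*=u\delta$. It is generated or lies in $S$, by Lemma~\ref{lem:gen}(a).
\item[(L2)] Put $u^*=u\da$. It lies in $S_0$, since $u$ is a ground subterm of $r$.
\item[(L3)] Put $u^*=f((u_1\delta)\da,\dots,(u_n\delta)\da)$. The arguments $u_i$ that are ground or in $F$ give elements of $S$. The others are distinct variables fixed by $\delta$. So $u^*$ is a pattern up to renaming.
\item[(L4)] Put $u^*=(u\delta)\da$. It lies in $S$, by Lemma~\ref{lem:universe}.
\end{itemize}
In every case $u\delta\to_R^*u^*$ and $\|u^*\|\le|u|\le c$. Moreover $u^*$ is generated or is a pattern up to renaming.

We claim that $u^*$ is generated for all $u\in\Acc(F)$, and argue by induction on Definition~\ref{def:acc}. For (A1), $u^*=u\delta\notin S$, so it is generated. For (A2), apply Lemma~\ref{lem:gen}(b) to $f(u_1,\dots,u_n)\delta$. For (A3), let $u=_RC[u_1,\dots,u_m]$ and put $t'=C[u_1^*,\dots,u_m^*]$. This term is generated, because the $u_i^*$ are and the symbols of $C$ are public. We have $\|t'\|\le c^2$ and $t'=_Ru\delta=_Ru^*$. If $u^*$ is a pattern up to renaming, Lemma~\ref{lem:gen}(e) shows that it is generated. This proves the claim.

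Since $R$ is $\Omega$-accessible, $r=C[u_1,\dots,u_m]$ for some context $C$ and terms $u_i\in\Acc(F)$. The term $t=C[u_1^*,\dots,u_m^*]$ has the required properties.
\end{proof}

\subsection{A Finite Set of Tests}

\begin{defi}[Basic Tests]
The \emph{basic tests} of $\phi$ are:
\begin{itemize}
\item[(T1)] $\rec(P)=\rec(Q)$, for parses $P,Q$ of size at most $c$ with $\val(P)=_R\val(Q)$;
\item[(T2)] $w=\zeta_{w\sigma}$, for $w\in Dom(\sigma)$.
\end{itemize}
\end{defi}

All basic tests hold in $\phi$. Up to renaming of parameters there are finitely many, and they can be computed.

\begin{lem}\label{lem:tests}
Let $\psi=\nu\tilde n.\tau$ be a frame with the same domain as $\phi$, in which the basic tests of $\phi$ hold. Write $P\sim Q$ if $\rec(P)\tau=_R\rec(Q)\tau$.
\begin{enumerate}
\item If $\val(P)=\val(Q)$, then $P\sim Q$.
\item For every parse $P$ there is a parse $Q\sim P$ with $\val(Q)=\val(P)\da$.
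\item For every recipe $\zeta$ there is a parse $P$ with $\val(P)=(\zeta\sigma)\da$ and $\rec(P)\tau=_R\zeta\tau$.
\end{enumerate}
\end{lem}
\begin{proof}
The relation $\sim$ is a congruence on parses. It is also preserved by substituting parses for parameters, because $\rec$ commutes with such substitutions and $\tau$ is ground.

(1) We first show, by induction on $P$, that $\val(P)=t\in S$ implies $P\sim[t]$. Here $t\in B$ by Lemma~\ref{lem:gen}(c). Let $P=[b]((P_i)_i)$ and $t_i=\val(P_i)\in S$. By induction $P\sim[b](([t_i])_i)$. The latter parse has value $t$ and size at most $c$, so it is equivalent to $[t]$ by (T1).

Now use induction on $t=\val(P)=\val(Q)$. If $t$ is a parameter, then $P=Q$. The case $t\in S$ has just been treated. Otherwise let $t=f(t_1,\dots,t_n)$ and $J=\{i\mid t_i\notin S\}$. Write $P=[b]((P_i)_{i\in I})$ and $Q=[b']((Q_i)_{i\in I'})$. Then $J\subseteq I\cap I'$.

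Form $P'$ from $P$ by replacing $P_i$ with $x_i$ for $i\in J$, and with $[t_i]$ for $i\in I\setminus J$. Form $Q'$ from $Q$ in the same way. Both have size at most $c$, and both have as value the term $t$ with its $i$-th argument replaced by $x_i$ for each $i\in J$. So $P'\sim Q'$ by (T1). By induction, $P_i\sim Q_i$ for $i\in J$. Therefore
\[P\sim P'\{x_i\mapsto P_i\}_{i\in J}\sim Q'\{x_i\mapsto P_i\}_{i\in J}\sim Q'\{x_i\mapsto Q_i\}_{i\in J}\sim Q.\]

(2) The union of $\to_R$ and the strict superterm relation is well founded, and we use induction on $\val(P)$ along it. Suppose that $\val(P)$ is reducible, and let $P=[b]((P_i)_i)$. It suffices to find $P^\circ\sim P$ with $\val(P)\to_R^+\val(P^\circ)$.

If some $\val(P_i)$ is reducible, apply induction to $P_i$ and replace $P_i$ by the resulting parse. Otherwise all direct subterms of $\val(P)$ are irreducible, since those belonging to $b$ lie in $S$. So $\val(P)=l\gamma$ for a rule $l\to r$.

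Take $\delta$ from Lemma~\ref{lem:abstract} and $t$ from Lemma~\ref{lem:closure}. By Lemma~\ref{lem:gen}(d), the terms $l\delta$ and $t$ have parses $P'$ and $Q'$ of size at most $c$. Since $l\delta\to_R^+t$, (T1) gives $P'\sim Q'$. Let $\Theta$ map each variable $x$ of $l\delta$ to a parse of $x\gamma$. Then $\val(P'\Theta)=l\gamma$, so by (1) we have $P\sim P'\Theta\sim Q'\Theta$. Finally $l\gamma\to_R^+t\gamma=\val(Q'\Theta)$, and we take $P^\circ=Q'\Theta$.

(3) In $\zeta$, replace each public symbol $f$ by $[f(x_1,\dots,x_n)]$, each name $a$ by $[a]$, and each $w\in Dom(\sigma)$ by $[w\sigma]$. This gives a parse $P$ with $\val(P)=\zeta\sigma$. By (T2), $\rec(P)\tau=_R\zeta\tau$. Now apply (2).
\end{proof}

\begin{thm}\label{thm:main}
Deduction and static equivalence are decidable for the class of accessible convergent TRSs. More precisely:
\begin{enumerate}
\item a ground term $t$ is deducible from $\phi$ iff $t\da$ is generated;
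\item frames $\phi$ and $\psi$ with the same domain and restricted names are statically equivalent iff the basic tests of each hold in the other.
\end{enumerate}
\end{thm}
\begin{proof}
(1) A generated term has a recipe. The converse is Lemma~\ref{lem:tests}(3) with $\psi=\phi$. Whether a term is generated is decided bottom-up, by matching its subterms against the patterns of $B$.

(2) The condition is necessary, since the basic tests of a frame hold in that frame. Conversely, suppose that the basic tests of $\phi$ hold in $\psi=\nu\tilde n.\tau$, and let $\zeta_1=\zeta_2$ be any test that holds in $\phi$. Lemma~\ref{lem:tests}(3) gives parses $P_1,P_2$ with the same value and with $\rec(P_i)\tau=_R\zeta_i\tau$. By Lemma~\ref{lem:tests}(1), $\zeta_1\tau=_R\zeta_2\tau$. The other direction is symmetric. Each of the finitely many basic tests is checked by normalization.
\end{proof}

\subsection{Complexity}

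Let $M\ge2$ be the total size of $\Sigma$, $R$ and the problem instance, with arities written in unary. Terms are stored as directed acyclic graphs with maximal sharing. We call the number of distinct subterms of a term its \emph{shared size}.

\begin{lem}\label{lem:nf}
Let $R\in\CC(1,\infty)$. The normal form of a term of shared size $K$ has shared size at most $K+M$ and can be computed in time $(K+M)^{O(c)}$.
\end{lem}
\begin{proof}
Let $U$ consist of the subterms of the given term and the ground subterms of right-hand sides, so that $|U|\le K+M$. We normalize terms of $U$ recursively, and store the normal forms found in a set $V$.

To process $u\in U$, first normalize its arguments, and then rewrite at the root as long as possible. A step whose right-hand side is a subterm of its left-hand side gives an element of $V$, and we stop. Any other step gives a term whose arguments are in $V$ or are ground subterms of a right-hand side. We normalize the latter recursively and continue.

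Recursive calls descend along rewriting and the strict superterm relation, so they are never circular. Each $u$ is processed once and adds at most one term to $V$, which remains subterm-closed. Hence $|V|\le|U|$. By termination, the root steps for $u$ pass through pairwise distinct terms $f(\bar v)$ with arguments in $V$. There are at most $|\Sigma|\,|U|^c$ such terms, and each step takes polynomial time.
\end{proof}

\begin{thm}\label{thm:complexity}
Let $R\in\CC(1,\infty)$ be $\Omega$-accessible, with $\Omega$ given.
\begin{enumerate}
\item Deduction is decidable in time $M^{O(c^4)}$, which is polynomial for fixed $R$.
\item For fixed $R$, static equivalence is decidable in exponential time, and in polynomial time if $\Omega=\emptyset$.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:nf}, $|S_0|$ is polynomial in $M$, so $|S|\le M^{O(c)}$. There are thus $M^{O(c^2)}$ patterns and $M^{O(c^4)}$ parses to consider. Their values have polynomial shared size and are compared using Lemma~\ref{lem:nf}. The set $B$ can be computed without storing any recipes. This proves (1).

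For (2), fix $R$. There are polynomially many saturation steps and basic tests. Each step multiplies the largest shared size of a recipe by at most $c^2$. The basic tests therefore have exponential shared size, and Lemma~\ref{lem:nf} checks them in exponential time. If $\Omega=\emptyset$, every pattern of $B$ with variables is its own recipe, and the other recipes contain no parameters. Each step then adds at most $c^2$ nodes to one shared graph holding all recipes. So the basic tests have polynomial shared size.
\end{proof}

\begin{cor}\label{cor:main}
\leavevmode
\begin{enumerate}
\item Deduction and static equivalence are decidable for $\CC(1,1)$, and in particular for the right-linear strictly contracting convergent TRSs. For a fixed TRS in $\CC(1,1)$, deduction takes polynomial time and static equivalence exponential time.
\item When the TRS in $\CC(1,1)$ is part of the input, deduction is EXPTIME-complete.
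\item Both problems are decidable for the contracting convergent TRSs with usable projections. For a fixed strictly contracting one, both take polynomial time.
\end{enumerate}
\end{cor}
\begin{proof}
A strictly contracting TRS has no rule of type (II), so if it is convergent it belongs to $\CC(1,\infty)$. All upper bounds now follow from Lemmas~\ref{lem:c11} and~\ref{lem:usable} and Theorems~\ref{thm:main} and~\ref{thm:complexity}.

For the lower bound in (2), recall that deciding whether a ground atom follows from a given Datalog program is EXPTIME-hard~\cite{DEGV01}. Add facts $\op{Eq}(a,a)$ for all constants $a$. We may then assume that each clause is a ground fact, or has a non-empty body and a head whose arguments are distinct variables of the body.

Write $A^z$ for the atom $A$ with an extra first argument $z$. Translate each clause $H\leftarrow A_1,\dots,A_m$ with $m\ge1$ into a rule $d(A_1^z,\dots,A_m^z)\to H^z$, with a new symbol $d$ and a new variable $z$. All symbols are public. There are no critical pairs, and each step lowers the number of occurrences of the new symbols. So the TRS is in $\CC(1,1)$.

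Take the frame with a restricted name $s$ whose terms are the $A^s$, for the facts $A$. If $A$ follows from the program, then $A^s$ is deducible. Conversely, an induction on recipes shows that the normal form of a recipe differs from $s$, and that each of its subterms of the form $A^s$ comes from a consequence $A$ of the program.
\end{proof}

Corollary~\ref{cor:main}, Lemma~\ref{lem:classes} and Theorem~\ref{thm:undec} together give an exact boundary.

\begin{cor}\label{cor:dichotomy}
Let $d,m\in\{1,2,\dots,\infty\}$. If $d=m=1$, both knowledge problems are decidable for every TRS in $\CC(d,m)$. In every other case, $\CC(d,m)$ contains a contracting TRS for which both are undecidable.
\end{cor}

The polynomial bound for deduction in $\CC(1,1)$ holds although recipes can be exponentially large, even with sharing.

\begin{exa}\label{exa:long}
Consider the single rule $g(f(p(y),f(p(y),x)))\to f(y,x)$ and the frame $\nu\{s\}.\{w\mapsto p^n(s)\}$, with a constant $e$ and all symbols public. Using a recipe for $f(p^{j+1}(s),x)$ twice gives one for $f(p^j(s),x)$. So $f(s,e)$ is deducible.

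Put $\omega(p^j(s))=2^{-j}$, and $\omega(t)=0$ for all other $t$. Put $\lambda(f(t,t'))=\omega(t)+\lambda(t')$ and $\lambda(g(t))=\lambda(t)$, and let $\lambda$ be $0$ on all other terms. Rewriting preserves $\lambda$. We have $\lambda(f(s,e))=1$, whereas $\lambda(\zeta\sigma)$ is at most $2^{-n}$ times the depth of the recipe $\zeta$. Every recipe for $f(s,e)$ therefore has depth at least $2^n$.
\end{exa}

\section{Relation to Existing Notions and Properties}\label{sec:rel}

\subsection{Local Stability}
Accessible systems need not be locally stable, by Proposition~\ref{prop:notstable}. They are when $\Omega$ is empty. With Lemma~\ref{lem:usable}, this gives a corrected form of~\cite[Theorem~5.18]{BDEMR26}.

\begin{prop}\label{prop:stable}
If all symbols are public, every $\emptyset$-accessible convergent TRS is locally stable. In particular, so is every contracting convergent TRS with usable projections.
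\end{prop}
\begin{proof}
Put $sat(\phi)=B\cap S$. Its elements are deducible. Condition (1) of Definition~\ref{def:stable} holds by construction, and condition (2) by Lemma~\ref{lem:gen}(c).

For condition (3), let $l\gamma=C[t_1,\dots,t_n]$ for a rule $l\to r$, with $|C|\le c$ and all $t_i\in sat(\phi)$. Read the names of $C$ outside $N_0$ as parameters. Then $l\gamma$ is generated and $\|l\gamma\|\le c$. Lemmas~\ref{lem:abstract} and~\ref{lem:closure} give $r\gamma\to_R^*t\gamma$, where $t\gamma$ is generated and $\|t\gamma\|\le\|t\|\cdot\|l\gamma\|\le c^2$. By Lemma~\ref{lem:gen}(d), the term $t\gamma$ has a parse of size at most $c^2$. Since $\Omega=\emptyset$, this parse describes a context of the same size over $sat(\phi)$.
\end{proof}

\subsection{The Cap Problem}
The cap problem~\cite{ANR07} asks whether a secret constant can be obtained from a non-empty finite set of ground terms using only the symbols of a given intruder repertoire. It is treated in~\cite{BDEMR26} for the complete repertoire only. Take $\Spub$ to be the repertoire and the secret to be a restricted name. Public names and parameters in a recipe can be replaced by a frame variable, so the cap problem is a deduction problem. By Theorem~\ref{thm:main}, it is decidable whenever the convergent TRS is accessible for that repertoire. For a fixed TRS in $\CC(1,1)$, it takes polynomial time for every repertoire.

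\subsection{Tree Automata}
TRSs in which all right-hand sides are linear and shallow effectively preserve recognizability~\cite{Sal88,NT02,TKS00}. The terms $\zeta\sigma$ form a recognizable set once the names are limited to $N_0$ and parameters are omitted. For such a convergent TRS, deduction is therefore a membership test in a recognizable set of descendants. This argument does not decide static equivalence, which compares pairs of recipes across two frames. That comparison is supplied by Lemma~\ref{lem:tests}.

\section{Conclusions and Future Work}\label{sec:concl}

Deduction and static equivalence are decidable for the accessible convergent systems. These include all convergent systems whose non-subterm right-hand sides are linear and shallow, and all contracting convergent systems with usable projections. The contracting property alone does not give decidability, and neither the linearity nor the shallowness condition can be relaxed by one unit.

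Several questions remain. We do not know whether static equivalence takes polynomial time for every fixed TRS in $\CC(1,1)$. Example~\ref{exa:long} shows that recipes cannot in general be written out within such a bound. Accessibility is sufficient for decidability, and we do not claim that it is necessary. It would be interesting to decide static equivalence for the larger recognizability-preserving class of~\cite{TKS00}. It would also be interesting to combine our patterns with non-orientable axioms, as has been done for subterm convergent systems in~\cite{EMR20}.

\end{document}
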